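# Minimax Decisions with Incomplete Observations and No Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax approach to coarse data needs no assumptions on how observations are produced, but it does need the distribution of the outcomes. We remove this requirement for repeated decisions in which the possible observations form a known family of finite sets, and the outcome is revealed after each decision. Regret is measured against the minimax loss for the empirical distribution of the outcomes. For logarithmic loss and arbitrary sequences, we prove that the optimal regret over $n$ rounds is either $\frac d2\log n+O(1)$ or at least linear, according to whether a geometric dimension $d$ of the family is finite or infinite. The error term depends on $d$ alone, even if there are infinitely many outcomes. If the family is a matroid of rank $k$, a simple online procedure shows that for every symmetric loss, the optimal regret equals that of predicting a $k$-sided die. No other family of $k$-element sets has this property.

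**Keywords:** coarse data; minimax decision making; regret; matroids.

## 1. Introduction

A decision maker may learn nothing more about an outcome $x$ than that it lies in some set $y$. How to act on this information depends on the distribution of $x$ and on the mechanism that selects $y$. Often neither is known, as in the following variant of the Monty Hall puzzle (Selvin, 1975).

**Example 1** *Every week, a car is hidden behind one door in a long row. The quizmaster opens all doors but two, without revealing the car. The contestant divides a bet over the closed doors, and is then shown where the car was. She knows neither how the car is placed nor how the quizmaster chooses. She does know the format of the show: the closed doors may be (a) any two doors, (b) any two that are not neighbours, or (c) any two neighbours. How much does her ignorance of the car's distribution cost her over $n$ weeks?*

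Ordinary conditioning on $y$ is justified when the data are coarsened at random (Heitjan and Rubin, 1991), but this assumption is restrictive (Grünwald and Halpern, 2003). Van Ommen et al. (2016) instead minimize the expected loss under the worst coarsening mechanism. They show that a probabilistic condition called *RCAR* identifies the solution for logarithmic loss, and also for symmetric losses when the possible observations form a graph or a matroid. Van Ommen (2017) studies how to compute these solutions. For partition matroids he finds a colouring of the outcomes such that, in the worst case, the observation is independent of the colour of $x$, so that only this colour remains to be predicted.

In both papers the outcome space is finite and the distribution of $x$ is given. We ask when the minimax loss can be achieved without knowing this distribution, and at what cost. We assume that the decision is repeated, that each outcome is revealed afterwards, and that the possible observations are finite sets from a known family. The answer depends on a single number $d$, the dimension of the set of RCAR vectors.

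- If $d$ is finite, the optimal regret under logarithmic loss is $\frac d2\log n$, up to an additive constant that depends only on $d$. If $d$ is infinite, it is at least linear (Theorem 5). For observations of bounded size, the same criterion separates sublinear from linear regret under randomized 0-1 loss (Corollary 9).
- For a matroid of rank $k$, a colouring can be computed online that reduces the problem to predicting one of $k$ colours. For every symmetric loss and every $n$, the optimal regret is exactly that of a $k$-sided die (Theorem 10). Every other family of $k$-element sets costs at least $\frac12\log n-O(1)$ more under logarithmic loss (Corollary 11).

With infinitely many doors and logarithmic loss, the three formats of Example 1 have regret $\frac12\log n+O(1)$, $\log n+O(1)$ and $\Theta(n)$.

The rate $\frac d2\log n$ is familiar from regular $d$-parameter models (Rissanen, 1996) and universal portfolios (Cover and Ordentlich, 1996). However, the RCAR vectors do not form one such model. They form a union of polytopes, and a mixture over these polytopes pays the logarithm of their number. For fixed $d$, that number is polynomial in the number of constraints (Eppstein and Löffler, 2011), but already in format (a) it grows without bound as doors are added. Our main task is to show that this cost can be avoided. The absence of intermediate rates is also special to this problem: for general classes of predictors, many polynomial rates occur (Bilodeau et al., 2020).

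Section 2 defines the repeated game and the dimension $d$. Section 3 develops our combinatorial tool, chains of tight parts. The dichotomy is the subject of Section 4, and matroids are treated in Section 5. Section 6 concludes. The proofs are in Appendix A.

## 2. Regret Relative to RCAR Strategies

Let $\mathcal X$ be a set of outcomes, finite or infinite. A *message structure* $\mathcal Y$ is a family of nonempty finite sets, called *messages*, whose union is $\mathcal X$. We write $k=\sup_{y\in\mathcal Y}|y|$.

In round $t=1,\dots,n$, the quizmaster chooses a message $y_t$ and an outcome $x_t\in y_t$. The contestant sees $y_t$, chooses a distribution $Q_t$ on $y_t$, and then sees $x_t$ and incurs loss $L(x_t,Q_t)$. Unless stated otherwise, $L$ is logarithmic loss, $L(x,Q)=-\log Q(x)$.

A *rule* $A$ assigns to each message $y$ a distribution $A(y)$ on $y$. For $x^n=(x_1,\dots,x_n)$, let

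$$V(x^n)=\inf_A\sum_{t=1}^n\ \sup_{y\ni x_t}L(x_t,A(y)).$$

This is $n$ times the minimax value of the game of Van Ommen et al. (2016), with the empirical distribution of $x^n$ as its marginal. The contestant's *regret* is $\sum_tL(x_t,Q_t)-V(x^n)$. The *minimax regret* $R_n$ is the infimum over her strategies of the supremum of the regret over all plays.

The benchmark is thus the loss she could have *guaranteed* had she known the outcome frequencies. In particular, if the outcomes are drawn independently from an unknown discrete distribution $p$, she can keep her expected loss per round within $R_n/n$ of the minimax value for $p$, whatever the coarsening mechanism.

Write $q(I)=\sum_{x\in I}q_x$ and define

$$K=\{q\in[0,1]^{\mathcal X}\mid q(y)\le1\text{ for all }y\in\mathcal Y\}.$$

Every rule $A$ gives a point $q_x=\inf_{y\ni x}A(y)(x)$ of $K$. Conversely, every point of $K$ is dominated on each message by a distribution. So for logarithmic loss,

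$$\exp(-V(x^n))=\max_{q\in K}\prod_tq_{x_t}.\tag{1}$$

We call a subset of a message a *part*. A part $T$ is *tight* for $q$ if $q(T)=1$. For finite $S\subseteq\mathcal X$, let $K_S\subset\mathbf R^S$ be the polytope of restrictions of $K$ to $S$. We regard its points as points of $K$ by extending them with zeros. Let $\Pi_S$ be the set of coordinatewise maximal points of $K_S$. A point is maximal exactly when $S$ is a union of tight parts, so $\Pi_S$ is a union of faces of $K_S$. The *RCAR dimension* of $\mathcal Y$ is

$$d=\sup_{S\text{ finite}}\dim\Pi_S.$$

To explain the name, recall that a joint distribution $P$ of outcomes and messages satisfies the RCAR condition with vector $q\in K$ if $P(x\mid y)=q_x$ whenever $P(y)>0$ and $x\in y$. In the game with outcomes $S$ and messages $y\cap S$, the RCAR vectors of nowhere zero marginals are precisely the positive points of $\Pi_S$. Indeed, given such a point, we obtain $P$ by drawing a tight message uniformly and then an outcome according to $q$. Coordinates that vanish on a whole face can be dropped from $S$, so allowing zeros does not change $d$.

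Taking $S$ to be a message shows that $k\le d+1$. If $\mathcal X$ is finite, then $d=\dim\Pi_{\mathcal X}$, since every point of $\Pi_S$ extends to a point of $\Pi_{\mathcal X}$.

We use two standard facts about sequential prediction. First, the structure with a single message of size $k$ will be called the *$k$-sided die*. For this structure, the rule of Krichevsky and Trofimov (1981) gives probability $(m+\frac12)/(t-1+\frac k2)$ in round $t$ to an outcome seen $m$ times before. Its regret satisfies (Cover and Ordentlich, 1996)

$$\text{regret}\le\tfrac{k-1}2\log(n+1)+\log2\qquad\text{for all }n.\tag{2}$$

Second, minimax regret can be written as a Shtarkov sum (Shtarkov, 1987); we need a version of the contextual form due to Liu et al. (2024). A *plan* specifies each message $y_t$ as a function of the earlier outcomes $x^{t-1}$. Its *paths* are the sequences $x^n$ with $x_t\in y_t$ for all $t$. For $\Phi:\mathcal X^n\to[0,1]$, let $\Sigma(\Phi)$ be the supremum over plans of the sum of $\Phi$ over the paths.

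**Lemma 1** *Let $0<\Gamma<\infty$. A strategy with $\Phi(x^n)\le\Gamma\prod_tQ_t(x_t)$ on all plays exists if and only if $\Sigma(\Phi)\le\Gamma$. In particular, $R_n=\log\Sigma(\exp(-V))$.*

## 3. Chains of Tight Parts

Fix $q\in K$. We say that a set $U$ *pins* an outcome $z$ if there is a tight part $T$ with $z\in T\subseteq U\cup\{z\}$. The values on $U$ then prevent $q_z$ from being raised. A *chain* for $q$ is a sequence

$$(z_1,T_1),\dots,(z_m,T_m)$$

in which $T_i$ is a tight part containing $z_i$, and $T_1\cup\dots\cup T_{i-1}$ does not pin $z_i$. It follows that $z_i$ lies in none of the earlier parts. Any subsequence of a chain is a chain.

Each link of a chain contributes a degree of freedom, and a chain that cannot be extended accounts for all of them.

**Lemma 2 (Chains)**

1. *Every chain has length at most $d$.*
2. *Let $q$ lie in the relative interior of a face $F\subseteq\Pi_S$. Then $q$ has a chain of parts of $S$ whose union $U$ pins every outcome in $S$. These parts are tight throughout $F$, and restriction to $U$ is injective on $F$.*

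For the rest of this section, assume $1\le d<\infty$. Lemma 2 implies that each point of $\Pi_S$ is determined by at most $kd$ of its coordinates, however large $S$ is. This limits the numbers that can occur at vertices. For an integer $N\ge2$, let $G_N=\{0,1/N,\dots,1\}$ and $K^N=K\cap G_N^{\mathcal X}$.

**Lemma 3** *Every vertex of $K_S$ that lies in $\Pi_S$ belongs to $K^N$ for some $N$ with $2\le N\le N_0:=(k^2d)^{kd}$.*

Chains also limit how often a contestant can be surprised by a point of $K^N$. Below, $\delta_x$ is the unit vector at $x$ and $\vee$ is the coordinatewise maximum. The function $\rho_N$ is a one-sided analogue of the dimension of Littlestone (1988).

**Lemma 4** *Let $M_N=(N+1)^{kd}$. There is a nonincreasing function $\rho_N:G_N^{\mathcal X}\to\{0,\dots,M_N\}$, zero exactly outside $K$, with the following property. If $w\in K^N$, $y\in\mathcal Y$, and $a\in G_N^y$ has $a(y)>1$, then*

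$$\rho_N(w\vee a_x\delta_x)<\rho_N(w)\quad\text{for some }x\in y.\tag{3}$$

Think of $w$ as a list of known lower bounds on an unknown $v\in K^N$. In the manner of Littlestone's standard optimal algorithm, define

$$\hat w_x=\max\{a\in G_N\mid\rho_N(w\vee a\delta_x)=\rho_N(w)\}.\tag{4}$$

By (3), $\hat w\in K^N$, so $\hat w$ can be used to predict. Whenever we discover that $v_x>\hat w_x$, recording this fact in $w$ lowers $\rho_N$.

## 4. A Dichotomy for the Minimax Regret

We can now state the main result.

**Theorem 5 (Dichotomy)** *Consider logarithmic loss and a message structure of RCAR dimension $d$.*

1. *If $d<\infty$, then for all $n\ge1$,*
$$\Bigl|R_n-\frac d2\log n\Bigr|\le C_d,$$
*where $C_d$ depends only on $d$. The lower bound holds even for the minimax expected regret against independent, identically distributed pairs $(x_t,y_t)$.*
2. *If $d=\infty$ and $k<\infty$, then $c_kn\le R_n\le n\log k$ for all $n\ge1$, where $c_k>0$ depends only on $k$. If $k=\infty$, then $R_n=\infty$.*

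The proof gives $C_d=\exp(O(d^5))$. We now describe its ingredients.

For the upper bound, we first compete only with $K^N$. The contestant is never told that $v_x>\hat w_x$, since she sees only outcomes. She could guess the rounds in which this happens, as in Ben-David et al. (2009), but each guess would cost $\log n$ and spoil the leading coefficient.

The way out is that few rounds need to be guessed. If earlier outcomes pin $x$ many times over, then any $v$ that exceeds $\hat w$ at $x$ must have fallen below $\hat w$ many times before, and so has small likelihood. The next lemma shows that the remaining rounds are rare.

Given a plan and $q\in K^N$, the *$q$-run* is the following random process. In round $t$, it draws $x_t=x$ with probability $q_x$ for each $x\in y_t$, and it stops with the remaining probability $1-q(y_t)$.

**Lemma 6** *Let $1\le d<\infty$ and $q\in K^N$. Suppose that some rounds of a $q$-run are marked and assigned an outcome $z_t\in y_t$, both on the basis of $x^{t-1}$. Suppose also that $z_t$ is never pinned, for $q$, by the set of outcomes of earlier marked rounds. Then the expected number of marked rounds is at most $\Lambda_N:=N+N(d+1)M_{kN}$.*

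As a consequence, the possibly infinite class $K^N$ can be matched with bounded regret.

**Lemma 7** *Let $1\le d<\infty$. For every $n$ and every plan,*

$$\sum_{\text{paths }x^n}\ \max_{v\in K^N}\prod_tv_{x_t}\le\Gamma_N:=(1+kN\Lambda_N)^{M_N}.$$

A maximizer in (1) is a mixture of $d+1$ vertices. By Lemmas 3 and 7, finding these vertices costs only a constant. Learning their weights costs $\frac d2\log n$.

For the second part of the theorem, Lemma 2 supplies arbitrarily long chains. Their outcomes $z_i$ might be very nearly pinned, in which case the quizmaster could gain little from them. Say that a chain has *margin* $\epsilon$ if $q(I)\le1-\epsilon$ for every $i$ and every part $I$ with $z_i\in I\subseteq T_1\cup\dots\cup T_{i-1}\cup\{z_i\}$.

**Lemma 8** *For every finite $k$ there is an $\epsilon_k>0$ such that each message structure with largest message size $k$ and $d=\infty$ has arbitrarily long chains with margin $\epsilon_k$.*

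The quizmaster then forces linear regret by a binary search along such a chain.

The same tools apply when the contestant must pick one door, possibly at random.

**Corollary 9** *Let $k<\infty$ and $L(x,Q)=1-Q(x)$. If $d<\infty$, then $R_n\le C'_d\sqrt{n\log(n+1)}$, with $C'_d$ depending only on $d$. If $d=\infty$, then $R_n\ge n\epsilon_k/k^2$.*

## 5. Matroids

The strategy behind Theorem 5 comes from backward induction, and we do not claim that it is efficient. For matroids there is an efficient reduction that loses nothing.

A structure whose messages all have size $k$ is a *matroid* if, for all messages $y,y'$ and every $x\in y\setminus y'$, some $x'\in y'\setminus y$ makes $(y\setminus\{x\})\cup\{x'\}$ a message. The parts are then the independent sets, and rank and span have their usual meaning (Oxley, 2011).

We call a loss *symmetric* if there is a function $\ell$ with values in $[0,\infty]$ such that $L(x,Q)=\ell(\sigma(x),Q\circ\sigma^{-1})$ for every message $y$ and every bijection $\sigma:y\to\{1,\dots,k\}$. We also require $\ell(\cdot,Q)$ to be finite for some $Q$. Logarithmic, Brier and randomized 0-1 loss are examples.

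The following procedure gives each incoming message one outcome of each of $k$ colours. It stores one message $\{b_1,\dots,b_k\}$, initially arbitrary, with a counter $c_i$ for each $b_i$. It also stores a count $\mu_j$ for each colour $j$. All these numbers start at zero. Let $B_h=\{b_i\mid c_i\ge h\}$, and let the *level* of an outcome be the largest integer $h\ge0$ such that $B_h$ spans it.

1. On receiving $y_t$, sort its outcomes by decreasing level and the colours by decreasing count. Give the $j$th outcome the $j$th colour.
2. On seeing $x_t$, add one to the count of its colour.
3. Among the $i$ for which replacing $b_i$ by $x_t$ yields a message, choose one with the smallest $c_i$. Set $b_i:=x_t$ and add one to $c_i$.

The smallest counter in step 3 equals the level of $x_t$, and other levels can be found in the same way. So a round needs at most $k^2$ tests of membership in $\mathcal Y$. The procedure does not depend on $n$ or on the loss.

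When all $k$-element sets are messages, step 3 is the Space-Saving algorithm of Metwally et al. (2005). A matroid update of the same form appears in the local ratio algorithm of Garg et al. (2021). The role of steps 1 and 2 is to turn this update into a reduction between prediction problems.

**Theorem 10 (Online colouring)** *Let $\mathcal Y$ be a matroid of rank $k$ and $L$ a symmetric loss. Apply any strategy for the $k$-sided die to the colours produced by the procedure. On every play, the resulting regret is at most that strategy's regret on the sequence of colours of $x_1,\dots,x_n$. Moreover, for every $n$, the minimax regret $R_n$ equals that of the die.*

For logarithmic loss, the Krichevsky–Trofimov rule therefore achieves (2) on every matroid. Theorem 2 of Van Ommen (2017) shows that his method with one fixed colouring can fail beyond partition matroids. Here the colouring adapts to the data, and the boundary lies at matroids.

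**Corollary 11** *If all messages have size $k$, then $d=k-1$ if $\mathcal Y$ is a matroid and $d\ge k$ otherwise. In the second case, the minimax regret under logarithmic loss exceeds that of the die by at least $\frac12\log n-O(1)$.*

**Example 1 (continued)** *Number the doors $1,2,\dots$. Format (a) is a matroid of rank two, so it is exactly as hard as predicting a coin.*

*Format (b) is not a matroid, as the messages $\{2,4\}$ and $\{1,3\}$ show, so $d\ge2$. On a face of $\Pi_S$, each connected component of the graph of tight pairs carries at most one free parameter. At a generic point, a component with a free parameter contains a door with $q_x>1/2$. Any two such doors must be neighbours, so there are at most two of them, and $d=2$.*

*In format (c), the choice $S=\{1,2,4,5,\dots,3m-2,3m-1\}$ makes $\Pi_S$ an $m$-dimensional cube, so $d=\infty$.*

## 6. Conclusion

When outcomes are revealed after each decision, minimax probability updating under logarithmic loss can be learned on arbitrary sequences exactly when the RCAR dimension is finite. Each dimension then costs $\frac12\log n$, and the numbers of outcomes and messages do not enter the bound. For matroids, the cost is exactly that of ordinary prediction with $k$ outcomes, for every symmetric loss.

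Three questions remain. We do not know whether $C_d$ can be taken polynomial in $d$, or whether the general bound can be attained efficiently. Also, our linear lower bound uses dependent outcomes, and we have not determined the possible rates for independent, identically distributed outcomes when $d=\infty$.

## Appendix A. Proofs

Distances are in the maximum norm unless stated otherwise.

**Proof [Lemma 1]** For any strategy and plan, $\prod_tQ_t(x_t)$ sums to one over the paths. This proves necessity. For sufficiency, extend $\Phi$ to shorter sequences by $\Phi(x^{t-1})=\sup_y\sum_{x\in y}\Phi(x^{t-1},x)$. Its value at the empty sequence is $\Sigma(\Phi)$. If this is finite, then so are all its other values. On every message we can choose $Q_t$ with $Q_t(x)\Phi(x^{t-1})\ge\Phi(x^{t-1},x)$, and these inequalities combine to give the claim. ■

**Proof [Lemma 2]** (1) We may assume $d<\infty$, so $k<\infty$. Let $U_i=T_1\cup\dots\cup T_i$. We show by induction that $q|_{U_i}$ lies in a face $F_i\subseteq\Pi_{U_i}$ of dimension at least $i$. For $i=0$, the polytope is a point.

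Let $\epsilon>0$ be small, and let $r\in F_{i-1}$ be within $\epsilon$ of $q|_{U_{i-1}}$. Extend $r$ to $U_i$ by setting $r_{z_i}=q_{z_i}+\epsilon$, and $r_x=\max(0,q_x-k\epsilon)$ for $x\in W:=U_i\setminus(U_{i-1}\cup\{z_i\})$.

We check that $r(I)\le1$ for each part $I\subseteq U_i$. If $I$ contains some $x\in W$ with $q_x>0$, then $r(I)\le q(I)+(k-1)\epsilon-k\epsilon\le1$. Otherwise, its elements in $W$ contribute nothing, and we may assume $I\subseteq U_{i-1}\cup\{z_i\}$. If $z_i\notin I$, the inequality holds because $r\in F_{i-1}$. If $z_i\in I$, then $q(I)<1$ by the definition of a chain, so it holds for small $\epsilon$.

Choose $r'\in\Pi_{U_i}$ with $r'\ge r$. It agrees with $r$ on $U_{i-1}$, where $r$ is already maximal. Since $r(T_i)\ge1-k^2\epsilon$, no coordinate rises by more than $k^2\epsilon$. So $r'$ is within $2k^2\epsilon$ of $q|_{U_i}$, and

$$r'_{z_i}-q_{z_i}\in[\epsilon,2k^2\epsilon].$$

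Faces that do not contain $q|_{U_i}$ are at positive distance from it. Hence, for small $\epsilon$, the point $r'$ lies in a face that is contained in $\Pi_{U_i}$ and contains $q|_{U_i}$.

Now fix more values of $\epsilon$ than there are such faces, with disjoint intervals $[\epsilon,2k^2\epsilon]$. Every $r\in F_{i-1}$ close enough to $q|_{U_{i-1}}$ then has two distinct extensions in one of these faces. Thus the faces on which restriction to $U_{i-1}$ is not injective have images that cover a set of dimension at least $i-1$. One of these images has dimension at least $i-1$, and the corresponding face has dimension at least $i$.

(2) Take a chain of parts of $S$ that cannot be extended. It exists because the $z_i$ are distinct. Every $x\in S$ lies in a tight part of $S$, so if $U$ did not pin $x$, we could extend the chain. Parts that are tight at $q$ are tight throughout $F$. So for $x\notin U$, a pinning part $T_x$ gives

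$$r_x=1-r(T_x\setminus\{x\})\quad\text{for all }r\in F,\tag{5}$$

where $T_x\setminus\{x\}\subseteq U$. ■

**Proof [Lemma 3]** A vertex $q$ is the unique solution of the equations $r(T)=1$ for its tight parts and $r_x=0$ for its zero coordinates. Take $U$ from Lemma 2, so that $m:=|U|\le kd$. Use (5) to eliminate the variables outside $U$. What remains is a uniquely solvable integer system in $m$ variables, whose coefficients are at most $k$ in absolute value. By Cramer's rule, its solution has a common denominator of at most $m!\,k^m\le N_0$. By (5), this is also a denominator for the other coordinates. If it equals one, take $N=2$. ■

**Proof [Lemma 4]** Let $W_1=K^N$. Let $W_{j+1}$ consist of those $w\in G_N^{\mathcal X}$ that have a *witness*: a message $y$ and a vector $a\in G_N^y$ with $a(y)>1$ such that $w\vee a_x\delta_x\in W_j$ for all $x\in y$. By induction, each $W_j$ is closed downwards, and hence $W_{j+1}\subseteq W_j$. Define $\rho(w)$ as the number of $j$ with $w\in W_j$. This function is nonincreasing and vanishes exactly outside $K$. By its definition, it satisfies (3) wherever it is finite. It remains to bound it.

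We first establish the following statement, for integers $j\ge1$ and $D\ge0$.

(∗) *If $\rho(u)\ge j+D$ and $\rho(u\vee b)\le D$, then some $u'\ge u$ has $\rho(u')\ge j$ and $u'\vee b\notin K$.*

If $u\vee b\notin K$, take $u'=u$. Otherwise $D\ge1$. Take a witness $(y,a)$ for $u\in W_{j+D}$, and choose $x$ by applying (3) to $u\vee b$. Then $u\vee a_x\delta_x$ satisfies the hypotheses with $D-1$, and (∗) follows by induction.

Let $\gamma=(N+1)^k$. We prove by induction on $i$ that $\rho(w)\le\gamma^i$ whenever $w\in K^N$ has a chain of length $d-i$. The case $i=d$ is the required bound.

We may assume $\rho(w)\ge2$. Fix a witness $(y,a)$ for $w\in W_2$, and call $v\in K^N$ *saturated* if each outcome of $y$ lies in a part that is tight for $v$. Any point of $K^N$ can be made saturated by raising its coordinates in $y$ one at a time, as far as possible.

Every saturated $v\ge w$ has a chain of length $d-i+1$. To see this, let $U$ be the union of the given chain for $w$. Since its parts are tight, $v=w$ on $U$, so it is also a chain for $v$. As $v(y)\le1<a(y)$, some $z\in y$ has $v_z<a_z$. If $U$ pinned $z$ for $v$, the pinning part would have sum greater than one under $w\vee a_z\delta_z$, which lies in $K$. So $U$ does not pin $z$, and we can append $z$ with a tight part containing it.

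For $i=0$, this contradicts Lemma 2, so $\rho(w)=1$. For $i\ge1$, put $D=\gamma^{i-1}$. By the induction hypothesis, each $u\in K^N$ with $u\ge w$ has a vector $b\in G_N^y$, extended with zeros, such that $1\le\rho(u\vee b)\le D$.

Suppose $\rho(w)\ge\gamma D+1$. Applying (∗) a total of $\gamma$ times gives $w=u_0\le\dots\le u_\gamma$ in $K^N$ and $b_1,\dots,b_\gamma\in G_N^y$ with $u_{l-1}\vee b_l\in K$ and $u_l\vee b_l\notin K$. These conditions force the $b_l$ to be distinct and nonzero. But $G_N^y$ has at most $\gamma-1$ nonzero elements. ■

**Proof [Lemma 6]** A round with $q(y_t)<1$ stops the run with probability at least $1/N$, so the expected number of such rounds is at most $N$.

To count the marked rounds with $q(y_t)=1$, we maintain $u\in K^{kN}$, initially zero. In each such round, let

$$a=q+\frac1{kN}\delta_{z_t},\qquad D_t=\{x_t\}\cup\{x\in y_t\mid q_x=0\}.$$

Since $z_t$ is not pinned, $q_{z_t}<1$, so $a$ has entries in $G_{kN}$. Replace $u_x$ by $\max(u_x,a_x)$ for all $x\in D_t$. If the result lies outside $K$, *reset* $u$ to zero.

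Because $a(y_t)>1$, property (3) identifies, before the draw, an $x\in y_t$ whose update would lower $\rho_{kN}(u)$. This $x$ belongs to $D_t$ with probability at least $1/N$. From one reset to the next, $\rho_{kN}(u)$ drops at most $M_{kN}$ times. So it suffices to show that there are at most $d$ resets.

Just before a reset, some message $y$ has $u(y)>1$. Let $T=\{x\in y\mid u_x>0\}$. Since $u_x\le q_x+1/(kN)$ for all $x$, we have $q(T)>1-1/N$, so $T$ is tight for $q$. Some $z\in T$ has $u_z>q_z$, and therefore $z=z_t$ for a marked round $t$ since the previous reset. Also, each $x\in T$ with $q_x>0$ has been the outcome of a marked round.

The pairs $(z,T)$ from successive resets form a chain for $q$. Indeed, suppose that the earlier parts pinned $z=z_t$. Delete from the pinning part all outcomes other than $z$ that have $q_x=0$. What remains shows that $z_t$ is pinned by outcomes of marked rounds before $t$, contrary to assumption. Lemma 2 now bounds the number of resets by $d$. ■

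**Proof [Lemma 7]** Put $B=kN\Lambda_N$. We show by induction on $j$ that if $\rho_N(w)\le j$, then for every horizon and plan, the sum with the maximum restricted to $v\ge w$ is at most $(1+B)^j$. An empty maximum counts as zero, which settles $j=0$. The lemma is the case $w=0$.

Let $w\in K^N$, let $q=\hat w$ be given by (4), and let $\theta=1-1/N$. For each path, fix a maximizing $v\ge w$. The paths on which $v_{x_t}\le q_{x_t}$ for all $t$ contribute at most one in total.

On any other path, let $t$ be the first round with $v_{x_t}>q_{x_t}$. For $x$ with $q_x<1$, let $g_t(x)$ be the largest number of disjoint sets of rounds before $t$ such that the outcomes of each set pin $x$ for $q$. A tight part containing $x_t$ must contain another outcome $x$ with $v_x<q_x$, and then $v_x\le q_x-1/N\le\theta q_x$. Therefore

$$\prod_{s\le t}v_{x_s}\le\theta^{g_t(x_t)}\prod_{s<t}q_{x_s}.$$

Moreover, $v\ge w':=w\vee(q_{x_t}+1/N)\delta_{x_t}$, and $\rho_N(w')\le j-1$ by (4). By induction, the remaining factors sum to at most $(1+B)^{j-1}$ over the relevant continuations of $x^t$. The whole sum is thus at most $1+(1+B)^{j-1}E$, where

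$$E=\mathbf E\sum_t\ \sum_{x\in y_t,\ q_x<1}\theta^{g_t(x)}$$

and $t$ ranges over the rounds reached by the $q$-run. It remains to show that $E\le B$.

For $h\ge0$, let $Z_h$ count the rounds reached in which some $z_t\in y_t$ has $q_{z_t}<1$ and $g_t(z_t)\le h$. Distribute these rounds over $h+1$ classes as they occur, putting each in the first class whose earlier outcomes do not pin $z_t$. Such a class exists because $g_t(z_t)\le h$. Lemma 6 applies to each class, so $\mathbf EZ_h\le(h+1)\Lambda_N$. Since $\theta^g=(1-\theta)\sum_{h\ge g}\theta^h$,

$$E\le k(1-\theta)\sum_{h\ge0}\theta^h(h+1)\Lambda_N=\frac{k\Lambda_N}{1-\theta}=B.\qquad■$$

**Proof [Lemma 8]** Note that $k\ge2$. For $l\le k$, let $\mathcal F$ be the following finite set of affine functions of $u\in\mathbf R^l$:

- the coordinates $u_j$;
- the differences $u_j-u_{j'}$;
- the functions $\sum_ja_ju_j-1$, for nonnegative integers $a_j$ with sum at most $k$.

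Consider pairs $(z_1,T_1),\dots,(z_m,T_m)$, where each $T_i$ is a part of size $l$ with its elements listed in some order. Give value $u_j$ to the $j$th element of every $T_i$, and zero to all other outcomes. Say that $u$ *fits* if this assignment is consistent and yields a point of $K$ for which the pairs form a chain.

Whether $u$ fits depends only on the signs ($+$, $0$ or $-$) of the functions in $\mathcal F$ at $u$. Choose one representative $u$ for each $l$ and each sign pattern that occurs. Let $\epsilon_k$ be the smallest nonzero value of $|f(u)|$, over these representatives and $f\in\mathcal F$. A representative that fits gives margin $\epsilon_k$. So it suffices to find, for every $m$, a sequence of length $m$ and some $u$ that fits it.

By Lemma 2(2), a face of dimension $D$ gives a chain of length at least $D/k$. So there are arbitrarily long chains, and we may take all their parts to have the same size $l$. Take a very long chain, for a point $q$. List each $T_i$ in some order, and let $w_i\in[0,1]^l$ be the values of $q$ on it. If one vector occurs $m$ times, it fits the corresponding subsequence. Otherwise, there are as many distinct $w_i$ as we please. In that case we discard the $z_i$ and the order of the chain, and proceed in three steps.

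*Step 1: separating scales.* There is a constant $\kappa\ge1$, depending only on $k$, with the following property. If some functions in $\mathcal F$ all have absolute value at most $r\le1/\kappa$ at a point, then they have a common zero within $\kappa r$ of that point. This is linear algebra, applied to finitely many systems. Put $\eta=1/(2k^2(\kappa+1))$.

For any $J$, every sufficiently large finite subset of $[0,1]^l$ contains points $w_0,\dots,w_J$ whose distances $r_i=\|w_i-w_0\|$ satisfy

$$0<r_i\le\eta r_{i+1}\qquad(1\le i<J).$$

Indeed, if the set has diameter $\Delta$, split it into a bounded number of pieces of diameter at most $\eta\Delta/2$. Find $w_0,\dots,w_{J-1}$ in the largest piece by induction, and take $w_J$ at distance at least $\Delta/2$ from $w_0$.

Use $J=(|\mathcal F|+1)(m+1)+1$, and renumber the parts accordingly. By the pigeonhole principle, some interval $(r_s,r_{s+m+1}]$ with $s\ge1$ contains none of the numbers $|f(w_0)|$, $f\in\mathcal F$. Since $r_s\le\eta$, the functions with $|f(w_0)|\le r_s$ have a common zero $u$ with $\|u-w_0\|\le\kappa r_s\le r_{s+1}$. We keep the parts $T_{s+1},\dots,T_{s+m}$.

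*Step 2: feasibility.* A *mixed value* of $f\in\mathcal F$ is obtained by writing $f$ as a sum of single coordinates (with signs and a constant), and evaluating each of these at any one of $u,w_{s+1},\dots,w_{s+m}$. A mixed value differs from $f(w_0)$ by at most $kr_{s+m}<r_{s+m+1}$. Hence either $f(u)=0$, or all mixed values of $f$ have the same nonzero sign as $f(u)$.

It follows that $u\ge0$, and that $u_j=u_{j'}$ whenever one outcome occupies positions $j$ and $j'$ in two kept parts. So the assignment of $u$ is consistent; call it $q'$. For a part $I$ inside the union of the kept parts, $q(I)-1$ is a mixed value of a function $f$ with $f(u)=q'(I)-1$. Thus $q'\in K$, and the kept parts are tight for $q'$.

*Step 3: the chain.* Let $s<i\le s+m$. The vectors $w_i$ and $w_0$ both sum to one, so at some position $w_i$ exceeds $w_0$ by at least $r_i/k$. Let $z_i$ be the element of $T_i$ at that position. Then $q_{z_i}\ge q'_{z_i}+r_i/k-\kappa\eta r_i$. On the earlier kept parts, $q_x\ge q'_x-(\kappa+1)\eta r_i$. If these parts pinned $z_i$ for $q'$ through a part $I$, we would have

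$$q(I)\ge1+r_i\bigl(1/k-k(\kappa+1)\eta\bigr)>1,$$

which is impossible. So $u$ fits. ■

**Proof [Theorem 5]** If $d=0$, then $k=1$ and $R_n=0$. For part 1, assume $1\le d<\infty$.

*Upper bound.* Let $\Gamma=\sum_{N=2}^{N_0}\Gamma_N$. By Lemmas 1 and 7, for every horizon there is a strategy with $\prod_tv_{x_t}\le\Gamma\prod_tQ_t(x_t)$ for all $v\in K^N$ and all $N\le N_0$. For a sequence of labels $j^n\in\{0,\dots,d\}^n$, run a separate copy of such a strategy on the rounds of each label. Let $Q^{j^n}(x^n)$ be the probability that the combined strategy gives to a path $x^n$ of a fixed plan.

Given a path, let $S$ be its set of outcomes, and choose a maximizer $q\in\Pi_S$ in (1). By Carathéodory's theorem, $q=\sum_{j=0}^d\lambda_jv^j$ for a probability vector $\lambda$ and vertices $v^j\in\Pi_S$. We expand the product as Cover and Ordentlich (1996) do, and apply Lemma 3:

$$\prod_tq_{x_t}=\sum_{j^n}\prod_t\lambda_{j_t}\prod_tv^{j_t}_{x_t}\le\Gamma^{d+1}\sum_{j^n}\Bigl(\max_{\lambda'}\prod_t\lambda'_{j_t}\Bigr)Q^{j^n}(x^n).$$

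Here $\lambda'$ ranges over probability vectors. Each $Q^{j^n}$ sums to one over the paths. By (2) for a die with $d+1$ sides, the maxima sum to at most $2(n+1)^{d/2}$ over $j^n$. Lemma 1 gives

$$R_n\le\tfrac d2\log(n+1)+\log2+(d+1)\log\Gamma.$$

Since $k\le d+1$, the last term is at most $\exp(O(d^5))$.

*Lower bound.* This is the usual mutual information argument. Take a face $F\subseteq\Pi_S$ of dimension $d$, and the parts $T_1,\dots,T_m$ given by Lemma 2(2), so that $1\le m\le d$. For $r\in F$, let $P_r(i,x)=r_x/m$ for $x\in T_i$. This is a distribution, and the map $r\mapsto P_r$ is affine and injective. Its image $\Theta$ is a $d$-dimensional polytope. By Lemma 3, each vertex of $\Theta$ has a denominator of at most $dN_0$. By considering a simplex of $d+1$ vertices, we find that $\Theta$ has $d$-dimensional volume at least $1/(d!\,(dN_0)^{d(d+1)})$.

Draw $P=P_r$ uniformly from $\Theta$, and draw $Z_t=(i_t,x_t)$ independently from $P$. Let $y_t$ be a fixed message containing $T_{i_t}$. Any strategy defines a measure $\bar Q(Z^n)=m^{-n}\prod_tQ_t(x_t)$ of total mass at most one. Since $V(x^n)\le-\sum_t\log r_{x_t}$, its expected regret is at least

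$$\mathbf E\log\frac{\prod_tP(Z_t)}{\bar Q(Z^n)}\ge I(P;Z^n).$$

The empirical distribution of $Z^n$, projected orthogonally onto the affine hull of $\Theta$, estimates $P$ with mean squared Euclidean error at most $1/n$. Gaussians maximize differential entropy for a given second moment, so

$$I(P;Z^n)\ge\log\operatorname{vol}(\Theta)-\frac d2\log\frac{2\pi e}{dn}.$$

This proves part 1.

*Infinite dimension.* Suppose $k<\infty$. Uniform predictions give $R_n\le n\log k$. For the lower bound, use Lemma 8 to obtain a point $q$ with a chain of length $2^n-1$ and margin $\epsilon=\epsilon_k$.

The plan keeps an interval of indices, initially all of them. In each round it presents a message containing $T_i$, where $i$ is the middle index. We count only paths on which $x_t\in T_i$ in every round. If $x_t=z_i$, the round is a *hit*, and the plan continues with the indices below $i$. Otherwise it is a *miss*, and the plan continues with those above $i$. On every path, all indices of misses are smaller than all indices of hits. In particular, the outcome of a hit occurs in no other round.

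Given a path, define $v_x=q_x+\epsilon/k$ on the outcomes of hits, $v_x=q_x$ on the outcomes of misses, and $v_x=0$ elsewhere. Let $I$ be a part consisting of outcomes on the path. If it contains no hit, then $v(I)=q(I)\le1$. Otherwise, let $z_i$ be its hit with the largest index. Its other elements lie in earlier parts of the chain, so $q(I)\le1-\epsilon$ and $v(I)\le1$. Hence $v\in K$.

The value $v_{x_t}$ depends only on $x^t$, and it sums to $1+\epsilon/k$ over the choices $x_t\in T_i$. So (1) and Lemma 1 give $R_n\ge n\log(1+\epsilon/k)$.

Finally, the plan that repeats one message $y$ has $|y|$ constant paths, each with $V=0$. So $R_n\ge\log|y|$ for every $y$, and $R_n=\infty$ if $k=\infty$. ■

**Proof [Corollary 9]** For this loss, $V(x^n)=n-\max_{v\in K}\sum_tv_{x_t}$. The case $d=0$ is trivial. If $1\le d<\infty$, the maximum is attained at a vertex in $\Pi_S$, where $S$ is the set of outcomes. So it is attained at some $v\in K^N$ with $N\le N_0$.

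Introduce an expert for each $N\le N_0$ and each set $E$ of at most $M_N$ rounds. This expert starts from $w=0$ and plays a distribution that dominates $\hat w$ on $y_t$. After each round in $E$, it replaces $w$ by $w\vee(\hat w_{x_t}+1/N)\delta_{x_t}$, provided that this lies in $K^N$.

Updating exactly when $v_{x_t}>\hat w_{x_t}$ preserves $w\le v$ and lowers $\rho_N(w)$ each time. So one of the experts does this, and its loss is at most $V(x^n)+M_N$. There are $J\le N_0(n+1)^{M_{N_0}}$ experts. Their exponentially weighted average loses at most $\sqrt{(n/2)\log J}$ more than the best of them (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

If $d=\infty$, use the binary search plan from the preceding proof, and draw $x_t$ uniformly from $T_i$. Given the past, $Q_t(x_t)$ has expectation at most $1/|T_i|$, while $v_{x_t}$ has expectation $(1+\epsilon_k/k)/|T_i|$. The difference is at least $\epsilon_k/k^2$. ■

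**Proof [Theorem 10]** Write $c_{(1)}\ge\dots\ge c_{(k)}$ and $\mu_{(1)}\ge\dots\ge\mu_{(k)}$ for the sorted values. Write $c[s]$ and $\mu[s]$ for the sums of the $s$ largest.

*Step 1: a set of rank $r$ contains the outcomes of at most $c[r]$ rounds.* For $h\ge1$, let $I_h$ list the outcomes of the rounds in which a counter rose to $h$. We claim that $I_h$ is independent, has no repetitions, and has the same span as $B_h$.

Suppose $x_t$ has level $h_0$. For $h\le h_0$, the update exchanges an element of $B_h$ for an element of its span and keeps $B_h$ independent, so the span is unchanged. For $h=h_0+1$, the outcome $x_t$ lies outside the common span and is added to both $I_h$ and $B_h$. Larger $h$ are unaffected. This proves the claim. A set of rank $r$ therefore contains the outcomes of at most $\sum_{h\ge1}\min(r,|B_h|)=c[r]$ rounds.

*Step 2: $\mu[s]\ge c[s]$ for all $s$, at all times.* Suppose this holds before round $t$, and that $x_t$ has level $h$ and is $j$th in the sorted message. Then $B_h$ spans $j$ independent outcomes, so $c_{(j)}\ge h$.

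In this round, $c[s]$ increases exactly when $h\ge c_{(s)}$, and $\mu[s]$ increases exactly when $\mu_{(j)}\ge\mu_{(s)}$. The only case to check is therefore $\mu[s]=c[s]$, $h\ge c_{(s)}$ and $j>s$. Here $c_{(s)}=\dots=c_{(j)}$. The inequality at $s-1$ gives $\mu_{(s)}\le c_{(s)}$. The inequality at $j$ gives $\mu_{(s+1)}+\dots+\mu_{(j)}\ge(j-s)c_{(s)}$. Together these force $\mu_{(j)}=\mu_{(s)}$, so $\mu[s]$ increases too.

*Step 3: comparing the benchmarks.* The die's benchmark for the sequence of colours is $H(\mu)=\inf_Q\sum_j\mu_j\ell(j,Q)$, with $0\cdot\infty=0$. Fix a rule $A$, and let $\lambda(x)=\sup_{y\ni x}L(x,A(y))$. Let $S$ consist of $x_1,\dots,x_n$ and the elements of one message. Scanning $S$ by increasing $\lambda$, the greedy algorithm finds a message $y=\{a_1,\dots,a_k\}$ with $\lambda(a_1)\le\dots\le\lambda(a_k)$. For every $\tau$, the rank $r_\tau$ of $\{x\in S\mid\lambda(x)\le\tau\}$ equals the number of $j$ with $\lambda(a_j)\le\tau$. By Steps 1 and 2,

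$$\sum_t\lambda(x_t)=\int_0^\infty|\{t\mid\lambda(x_t)>\tau\}|\,d\tau\ge\int_0^\infty(n-\mu[r_\tau])\,d\tau=\sum_j\mu_{(j)}\lambda(a_j).$$

Since $\lambda(a_j)\ge L(a_j,A(y))$, symmetry shows that the last sum is at least $H(\mu)$. So $V(x^n)\ge H(\mu)$. Also by symmetry, the contestant's loss in each round equals that of the strategy for the die. This proves the first claim, and shows that $R_n$ is at most the minimax regret of the die.

For the reverse inequality, let the quizmaster repeat one message $y_0$. Any distribution on $y_0$ extends to a rule, by transporting it to each message $y$ along a bijection that fixes $y\cap y_0$. Under this rule, an outcome of $y_0$ has the same loss in all messages that contain it. So on these plays, $V(x^n)$ is at most the benchmark of the die with outcomes $y_0$. ■

**Proof [Corollary 11]** For a matroid, Theorem 10 and (2) give $R_n\le\frac{k-1}2\log n+O(1)$. So $d\le k-1$ by Theorem 5, and equality follows from $k\le d+1$.

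Now suppose that the exchange property fails for two messages. Then it fails in the finite family $\mathcal Y'$ of messages contained in their union. By Gelfand et al. (1987), a finite family of $k$-element sets is a matroid if every edge of the convex hull of its incidence vectors joins two sets that differ by a single exchange. So for $\mathcal Y'$, some edge joins messages $y,y'$ with $|y\setminus y'|\ge2$.

Choose weights $\omega$ whose sum over a message of $\mathcal Y'$ is maximized exactly at $y$ and $y'$. After adding a constant to all weights, we may assume this maximum is zero. Let $S=y\cup y'$ and $q_x=1/k+\epsilon\omega_x$ for $x\in S$. For small $\epsilon>0$, this is a positive point of $K_S$, and the only tight parts in $S$ are $y$ and $y'$. It therefore lies in a face of $\Pi_S$ of dimension $|S|-2\ge k$. The statement about regret follows from Theorem 5 and (2). ■
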